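# Sharp instability of unbalanced optimal transport with prescribed mass, mean and second moment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nishino, Bauer, Needham and Charon proved that Wasserstein–Fisher–Rao (WFR) optimal paths exist under feasible time-dependent affine constraints, and used measured moments as constraints to reconstruct the growth of a cell colony. We determine how far this existence result can be improved to continuous dependence on such data. We work on a box or a smooth bounded domain, with smooth positive endpoint densities and with data in the interior of the moment cone. Optimal paths are stable under perturbations of the data that are small in $H^1$. Below $H^1$ they are as unstable as possible: if the integrals of $1$, $x$ and $|x|^2$ are prescribed, then *every* weakly continuous path with the given endpoints and moments is a limit of optimal paths for perturbed data. The perturbations tend to zero uniformly, and in every $C^\alpha$ with $\alpha<1$ if the original data are smooth. Among complete families of polynomial moments, this happens exactly from degree two on. We also treat smooth data interpolated from $N$ samples carrying bounded, nondegenerate i.i.d. noise of vanishing size. The critical noise level is $1/N$, and above it the reconstructions for these three moments almost surely collapse onto singular measures.

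## 1. Introduction

Dynamic unbalanced optimal transport joins two positive measures $\rho_0,\rho_1$ on a domain $\Omega$ by a path that both moves and creates mass [CPSV18, KMV16, LMS18]. The path minimizes

$$\int_0^1\!\!\int_\Omega \frac{|\omega|^2+\delta^2\zeta^2}{2\rho}\,dx\,dt\qquad\text{subject to}\qquad \partial_t\rho+\nabla\cdot\omega=\zeta .$$

The models of [BCNN25, NBNC25] add information about intermediate times through constraints such as

$$\int_\Omega H\,d\rho_t=F(t),\qquad t\in[0,1]. \tag{1.1}$$

In the cell tracking experiment of [NBNC25, Section 5.6], the curve $F$ is measured and

$$H(x)=(1,\,x,\,|x|^2). \tag{1.2}$$

Well-posedness in those works means existence of a minimizer [NBNC25, Theorem 3.5]. When $F$ comes from an experiment, one also needs nearby data to give nearby paths. We show that this holds in $H^1$, and that it fails completely for (1.2) in all weaker Sobolev and Hölder norms.

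### 1.1. Main contributions

All results assume smooth positive endpoints and data in the interior of the moment cone. The full setting is given in Section 2.

**Every compatible path is a limit of optimal paths.** Let $\sigma$ be any weakly continuous path with the given endpoints that satisfies (1.1) and (1.2). Theorem 3.4 produces smooth data $F_k\to F$ whose optimal paths all converge to $\sigma$, weakly and uniformly in time. The data converge uniformly, and in $C^\alpha$ for all $\alpha<1$ when $F$ is smooth. Thus, at any positive accuracy in these norms, minimizing the energy excludes no path that the constraints allow.

**Sharpness.** Optimal paths are stable in $H^1$ (Theorem 3.1), so the exponent one is the exact threshold. If all moments of degree at most $\ell$ are prescribed, the conclusion of Theorem 3.4 holds if and only if $\ell\ge2$ (Corollary 3.9).

**Sampled data and the discrete model.** For (1.2) and generic data in $\bigcap_{\alpha<1}C^\alpha$, the reconstructions from $N$ exact samples accumulate at every compatible path as $N\to\infty$ (Theorem 4.1). For smooth data with bounded, nondegenerate i.i.d. noise of size $\varepsilon_N\to0$, the reconstructions approach the optimal paths of the exact problem if $N\varepsilon_N\to0$. If $N\varepsilon_N\to\infty$, their limits are almost surely singular, with at most three atoms at almost every time in dimension one (Theorem 4.2). In dimension one, the staggered scheme of [NBNC25] inherits the instability under grid refinement (Proposition 4.3).

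### 1.2. Relationship to existing literature

Existence and feasibility for the constrained model are studied in [BCNN25, NBNC25]. Duality and reachability for a controlled version of unbalanced transport are developed in [WR26]. Bredies and Fanzon [BF20] obtain regularization properties when the data enter through a fidelity penalty. We are not aware of earlier results on how WFR minimizers depend on time-dependent hard constraints.

Our proof draws on two ideas from mechanics and control. The first is that fast vibrations create an effective potential, as in Kapitza's pendulum; see [BR10] for vibrating constraints. The second is the saturation method of Agrachev and Sarychev [AS05], which iterates such effects. Its closest forms are those of Duca and Nersesyan [DN21] and Coron, Xiang and Zhang [CXZ21]; see also [BP24, BDP26]. Those works steer an initial value problem close to a terminal state. Here both endpoints are fixed exactly, the whole trajectory is prescribed, and the conclusion concerns all global minimizers. We therefore carry out the saturation at the level of Γ-convergence.

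The source term is what makes (1.2) saturate. In balanced transport the relevant bilinear form is $\nabla f\cdot\nabla h$, which preserves quadratic polynomials. Accordingly, constraints on the mean and variance lead there to an explicit geometry [CG03]. The WFR form contains the additional term $fh/\delta^2$, which raises the degree.

### 1.3. A motivating example

Take $\Omega=[0,1]$, $\rho_0=\rho_1=dx$ and $F\equiv(1,\frac12,\frac13)$. The unique optimal path is constant and has zero energy. The measure $\nu$ with mass $\frac12$ at each of the points $\frac12\pm\frac1{\sqrt{12}}$ has the same three moments. Hence an arbitrarily small smooth perturbation of $F$ in $C^{0.99}$ makes every optimal path follow

$$\sigma_t=\cos^2(\pi t)\,dx+\sin^2(\pi t)\,\nu$$

as closely as we like. The reconstructed population condenses into two clusters and then disperses. Another perturbation, just as small, produces any other evolution with these endpoints and moments.

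### 1.4. Outline of the paper

Section 2 fixes the setting and gives two constructions of admissible paths. Section 3 contains the stability and instability theorems. Section 4 treats sampled data and the discrete problem, and Section 5 discusses limitations.

## 2. Background: The Constrained Wasserstein–Fisher–Rao Problem

Throughout, $\Omega$ is a compact box in $\mathbb R^n$, the closure of a bounded connected open set with $C^\infty$ boundary, or the circle $\mathbb R/2\pi\mathbb Z$. The parameter $\delta>0$ is fixed. The endpoints $\rho_0,\rho_1$ have smooth, strictly positive densities on $\Omega$. We identify densities with measures.

### 2.1. Paths, controls and energy

The norm $\|\nu\|_*=\sup\{\int f\,d\nu:\|f\|_{C^1}\le1\}$ metrizes weak convergence on $\mathcal M^+(\Omega)$. Let $\mathcal P$ be the separable metric space of weakly continuous paths from $\rho_0$ to $\rho_1$, with

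$$\operatorname{dist}(\rho,\sigma)=\sup_t\|\rho_t-\sigma_t\|_*.$$

A path in $\mathcal P$ is **regular** if its density is smooth and positive on $[0,1]\times\Omega$. We write $\iint\cdot\,d\rho$ for integration against $dt\otimes\rho_t$, and set

$$Df=(\nabla f,\,f/\delta),\qquad \Gamma(f,h)=Df\cdot Dh,\qquad \Gamma(f)=\Gamma(f,f).$$

The formal adjoint of $D$ is $D^*(z',z'')=-\nabla\cdot z'+z''/\delta$.

**Definition 2.1.** A **control** for $\rho\in\mathcal P$ is a field $w=(w',w'')\in L^2(dt\otimes\rho_t;\mathbb R^{n}\times\mathbb R)$ such that, for all $\phi\in C^1([0,1]\times\Omega)$,

$$\iint(\partial_t\phi+D\phi\cdot w)\,d\rho=B(\phi):=\int\phi(1,\cdot)\,d\rho_1-\int\phi(0,\cdot)\,d\rho_0. \tag{2.1}$$

Its cost is $\frac12\iint|w|^2d\rho$. The **energy** $E(\rho)$ is the least cost of a control, or $+\infty$ if there is none.

This is the usual WFR problem, with $\omega=w'\rho$ and $\zeta=\delta^{-1}w''\rho$. Any nonnegative space-time measure admitting such a $w$ has a representative in $\mathcal P$; see [BF20, Section 2].

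Controls represent the linear form $D\phi\mapsto B(\phi)-\iint\partial_t\phi\,d\rho$. By the Riesz theorem, the least cost is attained when it is finite, and

$$E(\rho)=\sup_\phi\Big\{B(\phi)-\iint\big(\partial_t\phi+\tfrac12\Gamma(\phi)\big)d\rho\Big\}. \tag{2.2}$$

In particular, $E$ is convex and lower semicontinuous. For $f\in C^1(\Omega)$, equation (2.1) gives

$$\frac{d}{dt}\int f\,d\rho_t=\int Df\cdot w_t\,d\rho_t\quad\text{for a.e. }t. \tag{2.3}$$

By the Arzelà–Ascoli theorem, paths of bounded mass and bounded energy therefore form a relatively compact subset of $\mathcal P$. We abbreviate $\|w_t\|^2=\int|w_t|^2d\rho_t$.

### 2.2. Moment constraints

Let $H=(H_1,\dots,H_d)$ consist of linearly independent smooth functions with $H_1=1$, and let $\mathcal H$ be their span. Write $m(\nu)=\int H\,d\nu$, and let $K=m(\mathcal M^+(\Omega))$ be the moment cone. Let $q=(q_1,\dots,q_d)$ be the basis of $\mathcal H$ dual to $H$ in $L^2(\Omega)$, so that $m(y\cdot q)=y$ for $y\in\mathbb R^d$. It follows that every positive continuous density has its moments in $\operatorname{int}K$.

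**Definition 2.2.** The set of **data** is

$$\mathcal D=\{F\in C([0,1];\operatorname{int}K):F(0)=m(\rho_0),\ F(1)=m(\rho_1)\}.$$

For $F\in\mathcal D$, let $\mathcal P(F)$ be the set of $\rho\in\mathcal P$ with $m(\rho_t)=F(t)$ for all $t$. Let $W(F)=\inf_{\mathcal P(F)}E$, and let $\operatorname{Opt}(F)$ be the set of minimizers of finite energy.

We will use the matrix $G(\nu)=\big(\int\Gamma(H_i,H_j)\,d\nu\big)_{i,j}$, which is positive definite when $\nu$ has a positive density. If $w$ is a control for $\rho\in\mathcal P(F)$, then (2.3) and the Cauchy–Schwarz inequality give

$$\|w_t\|^2\ge\dot F(t)^T\big(G(\rho_t)+\beta I\big)^{-1}\dot F(t) \tag{2.4}$$

for every $\beta>0$, and for $\beta=0$ when $G(\rho_t)$ is invertible.

### 2.3. Two constructions of admissible paths

The first construction lifts data to paths.

**Lemma 2.3.** *Let $F\in\mathcal D$, and let $\mathcal U\subset[0,1]\times\mathcal M^+(\Omega)$ be open, with convex sections $\mathcal U_t$. Suppose that $\rho_0\in\mathcal U_0$, that $\rho_1\in\mathcal U_1$, and that each $\mathcal U_t$ contains a measure with moments $F(t)$. Then there are a smooth function $a$ on $[0,1]\times\Omega$ and constants $r,c>0$ with the following property. If $\tilde F\in\mathcal D$ and $\|\tilde F-F\|_\infty<r$, then*

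$$\tau_t=a(t,\cdot)+\tilde F(t)\cdot q$$

*defines a path in $\mathcal P(\tilde F)$ with $\tau\ge c$ and $\tau_t\in\mathcal U_t$ for all $t$.*

*Proof.* Fix $s\in(0,1)$ and $\nu\in\mathcal U_s$ with $m(\nu)=F(s)$. Since $F(s)\in\operatorname{int}K$, there are $\nu'\ge0$ and $b>0$ with $m(\nu'+b\,dx)=F(s)$. For small $\eta>0$, the measure $(1-\eta)\nu+\eta\nu'+\eta b\,dx$ lies in $\mathcal U_s$. Approximate $(1-\eta)\nu+\eta\nu'$ weakly by smooth nonnegative densities, and correct the moments by a small combination of the $q_i$. This yields a smooth positive density $f^s\in\mathcal U_s$ with moments $F(s)$. For $s=0,1$, take $f^s=\rho_s$.

There are a relatively open interval $I_s\ni s$ and $r_s,c_s>0$ such that $f^s+(y-F(s))\cdot q$ is at least $c_s$ and lies in $\mathcal U_t$ whenever $t\in I_s$ and $|y-F(t)|<r_s$. We may assume that $I_s$ contains an endpoint of $[0,1]$ only if that endpoint is $s$. Choose a finite subcover $(I_{s_j})$ and a subordinate smooth partition of unity $(\chi_j)$. Then

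$$a=\sum_j\chi_j(t)\big(f^{s_j}-F(s_j)\cdot q\big)$$

has the required properties, by convexity of the sections. ∎

If $\tilde F$ is smooth, the path $\tau$ is regular. If $\tilde F\in H^1$, it has the control $(0,\delta\,\partial_t\tau/\tau)$. Hence $W$ is locally bounded on $\mathcal D\cap H^1$, and $\operatorname{Opt}(F)\neq\emptyset$ there by compactness.

The second construction shows that (2.4) is almost attained near a regular path. For a cutoff $\chi\in C_c^\infty(\operatorname{int}\Omega;[0,1])$, write

$$D_\chi f=(\chi\nabla f,\,f/\delta).$$

**Lemma 2.4.** *Let $\tau$ be regular and $\kappa>0$. There are $r,C>0$ such that, for every $F\in\mathcal D\cap H^1$ with $\|F-m(\tau)\|_\infty<r$, some $\gamma\in\mathcal P(F)$ has a control $z$ with*

$$\|z_t\|^2\le(1+\kappa)\,\dot F(t)^TG(\tau_t)^{-1}\dot F(t)+C\quad\text{for a.e. }t.$$

*Proof.* The symmetric matrix $A_{ij}(t)=\int DH_i\cdot D_\chi H_j\,d\tau_t$ tends uniformly to $G(\tau_t)$ as $\chi\uparrow1$. Put

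$$h_j=\sum_l(A^{-1})_{jl}H_l,\qquad \vartheta_j=D^*(\tau D_\chi h_j).$$

Integration by parts shows that $m(\vartheta_j)$ is the $j$-th unit vector. With $u=F-m(\tau)$, define

$$\gamma=\tau+\sum_ju_j\vartheta_j,\qquad z\gamma=\tau\sum_j\dot u_jD_\chi h_j+\Big(0,\ \delta\,\partial_t\tau+\delta\sum_ju_j\partial_t\vartheta_j\Big).$$

Then $\gamma/\tau=1+O(r)$, the path $\gamma$ has moments $F$, and $z$ is a control for it. Since $\chi^2\le\chi$,

$$\int\Big|\sum_j\dot u_jD_\chi h_j\Big|^2d\tau_t\le\dot u^TA^{-1}\dot u.$$

The last term in $z\gamma$ is bounded, and so is $\dot u-\dot F$. Choose $\chi$ close to $1$, then $r$ small, and apply Young's inequality. ∎

## 3. Dependence of Optimal Paths on the Constraint Data

### 3.1. Stability in $H^1$

**Theorem 3.1.** *Let $F_k,F\in\mathcal D\cap H^1$ with $F_k\to F$ in $H^1$. Then $W(F_k)\to W(F)$. Every sequence $\rho^k\in\operatorname{Opt}(F_k)$ is relatively compact in $\mathcal P$, and its limit points belong to $\operatorname{Opt}(F)$.*

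*Proof.* The set $\mathcal D\cap H^1$ is convex and open in an affine space modelled on $H^1_0$. On this set $W$ is convex and locally bounded, hence continuous. The paths $\rho^k$ thus have bounded mass and energy. Any limit point $\rho$ lies in $\mathcal P(F)$ and satisfies $E(\rho)\le\lim W(F_k)=W(F)$. ∎

In particular, for every open $\mathcal O\subset\mathcal P$, the condition $\operatorname{Opt}(F)\subset\mathcal O$ is open in $H^1$.

### 3.2. Instability below $H^1$

The next definition adapts the saturation condition of [AS05, DN21] to the form $\Gamma$.

**Definition 3.2.** Let $\mathcal L$ be a linear space of smooth functions on $\Omega$. An element $p_1\in\mathcal L$ is **compensated in $\mathcal L$** if there are $p_2,\dots,p_r\in\mathcal L$ with $\sum_{j=1}^r\Gamma(p_j)\in\mathcal L$.

The space $\mathcal H$ is **saturating** if there is a chain $\mathcal H=\mathcal L_0\subset\mathcal L_1\subset\cdots$ whose union is dense in $C(\Omega)$, and in which each step has the form

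$$\mathcal L_{l+1}=\mathcal L_l+\mathbb R\,\Gamma(p,f),\qquad f\in\mathcal L_l,\quad p\text{ compensated in }\mathcal L_l .$$

**Example 3.3.** (a) For $\Omega\subset\mathbb R^n$, any $\mathcal H$ containing $1,x_1,\dots,x_n,|x|^2$ is saturating. Indeed,

$$\sum_j\Gamma(x_j)=n+\delta^{-2}|x|^2,\qquad \Gamma(x_j,f)=\partial_jf+\delta^{-2}x_jf .$$

The first identity shows that each $x_j$ is compensated. The second then generates all polynomials, by induction on the degree.

(b) On the circle, $\operatorname{span}(1,\cos x,\sin x)$ is saturating if $\delta\ne1$. These are the three lowest Fourier modes. The sum $\Gamma(\cos kx)+\Gamma(\sin kx)$ is constant, so every frequency that has been generated is compensated. Moreover,

$$\Gamma(e^{ikx},e^{ilx})=(\delta^{-2}-kl)\,e^{i(k+l)x}.$$

Once all frequencies up to $N$ are available, the pair $(1,N)$ gives $N+1$ unless $N=\delta^{-2}$. In that case $N\ge2$, and we use $(2,N)$ followed by $(-1,N+2)$.

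Let $C^{1-}$ denote the Fréchet space $\bigcap_{\alpha<1}C^\alpha([0,1];\mathbb R^d)$.

**Theorem 3.4.** *Suppose that $\mathcal H$ is saturating. For every $F\in\mathcal D$ and every $\sigma\in\mathcal P(F)$, there are smooth $F_k\in\mathcal D$ with $F_k\to F$ uniformly and*

$$\sup_{\rho\in\operatorname{Opt}(F_k)}\operatorname{dist}(\rho,\sigma)\longrightarrow0 .$$

*If $F\in C^{1-}$, the $F_k$ can be chosen to converge in $C^{1-}$, and hence in $H^s$ for every $s<1$.*

The theorem will follow from a more precise statement about regular paths.

**Proposition 3.5.** *Suppose that $\mathcal H$ is saturating. Let $\sigma$ be regular, let $\mathcal O\subset\mathcal P$ be an open neighborhood of $\sigma$, and let $\alpha,\varepsilon\in(0,1)$. There is a regular path $\tau$ with $\|m(\tau)-m(\sigma)\|_{C^\alpha}<\varepsilon$ such that*

$$\rho\in\mathcal P(m(\tau))\ \text{ and }\ E(\rho)\le E(\tau)\quad\Longrightarrow\quad\rho\in\mathcal O .$$

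For a potential $V\in C([0,1]\times\Omega)$, set

$$J_V(\rho)=E(\rho)+\iint V\,d\rho.$$

If $V(t,\cdot)\in\mathcal H$ for all $t$, the second term is constant on each $\mathcal P(F)$. We first single out $\sigma$ by an unrestricted potential, using a standard calibration. We then replace that potential, step by step, by one with values in $\mathcal H$.

**Lemma 3.6.** *Let $\sigma$ be regular. There is a function $\phi$, smooth in $t$ with values in $C^{2,1/2}(\Omega)$ and with zero normal derivative, such that $D\phi$ is a control of least cost for $\sigma$. For $V=\partial_t\phi+\frac12\Gamma(\phi)$, the path $\sigma$ is the unique minimizer of $J_V$ on $\mathcal P$.*

*Proof.* Let $X$ be the space of $C^{2,1/2}$ functions with zero normal derivative. The operator $-\Delta+\delta^{-2}$ is an isomorphism from $X$ onto $C^{1/2}(\Omega)$. This is Schauder theory [GT01, Section 6.7]; for a box, even reflection reduces it to the case of a torus.

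The operator

$$L_t=-\Delta-\nabla\log\sigma_t\cdot\nabla+\delta^{-2}$$

is a compact perturbation of it. It is injective because $\int fL_tf\,d\sigma_t=\int\Gamma(f)\,d\sigma_t$ for $f\in X$. Hence $L_t$ is an isomorphism, depending smoothly on $t$. Put $\phi_t=L_t^{-1}\partial_t\log\sigma_t$. Then $D^*(\sigma D\phi)=\partial_t\sigma$, so $D\phi$ is a control for $\sigma$.

For any path $\rho$ with control $w$, equation (2.1) gives

$$\tfrac12\iint|w|^2d\rho+\iint V\,d\rho=B(\phi)+\tfrac12\iint|w-D\phi|^2d\rho .$$

Thus $D\phi$ has least cost for $\sigma$, the path $\sigma$ minimizes $J_V$, and every minimizer $\rho$ has the control $D\phi$.

To prove uniqueness, extend $\phi$ to all of space with bounded spatial derivatives up to order two. Given a smooth $f$ and a time $t_1$, the method of characteristics gives a $C^1$ solution of

$$\partial_tu+\nabla\phi\cdot\nabla u+\delta^{-2}\phi\,u=0,\qquad u(t_1,\cdot)=f.$$

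The integral $\int u(t,\cdot)\,d\rho_t$ is constant in $t$, and the same holds for $\sigma$. Hence $\int f\,d\rho_{t_1}=\int f\,d\sigma_{t_1}$, and $\rho=\sigma$. ∎

Now fix $\sigma,\mathcal O,\alpha,\varepsilon$ as in Proposition 3.5. Let $R=1+\max_t\sigma_t(\Omega)$, and define

$$\mathcal N=\{\tau\text{ regular}:\|m(\tau)-m(\sigma)\|_{C^\alpha}<\varepsilon\},\qquad \mathcal C=\{\rho\in\mathcal P\setminus\mathcal O:\sup_t\rho_t(\Omega)\le R\}.$$

Call $V$ **trapping** if

$$\inf_{\mathcal N}J_V<\inf_{\mathcal C}J_V .$$

All paths in $\mathcal N\cup\mathcal C$ have mass at most $R$, so the set $\mathcal T$ of trapping potentials is open in $C([0,1]\times\Omega)$. It is also nonempty. Indeed, for the potential of Lemma 3.6, the infimum over the closed set $\mathcal C$ is either infinite or attained at a path different from $\sigma$.

**Lemma 3.7.** *Let $h$ be smooth on $[0,1]\times\Omega$, and let $s_k(t)=\sqrt2\sin(2\pi kt)$. If $U=V-\frac12\Gamma(h)$ is trapping, then $V_k=V+\partial_t(s_kh)$ is trapping for all large $k$.*

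*Proof.* The function $s_kh$ vanishes at $t=0$ and $t=1$. Using it in (2.1), we find that for every $\rho$ with control $w$,

$$\tfrac12\iint|w|^2d\rho+\iint V_k\,d\rho=\iint\Big(\tfrac12|w-s_kDh|^2+V-\tfrac12s_k^2\,\Gamma(h)\Big)d\rho. \tag{3.1}$$

We also recall that $s_k\rightharpoonup0$ and $s_k^2\rightharpoonup1$ weakly-$*$ in $L^\infty(0,1)$.

*Lower bound on $\mathcal C$.* By (3.1), $J_{V_k}\ge\frac12E-C$ on $\mathcal C$, with $C$ independent of $k$. Hence any sequence $\rho^k\in\mathcal C$ with $J_{V_k}(\rho^k)$ bounded above has a subsequence converging to some $\rho\in\mathcal C$. Inserting $\phi+s_kh$ into (2.2) gives

$$J_{V_k}(\rho^k)\ge B(\phi)-\iint\big(\partial_t\phi+\tfrac12\Gamma(\phi)\big)d\rho^k+\iint\big(V-s_k\Gamma(\phi,h)-\tfrac12s_k^2\Gamma(h)\big)d\rho^k .$$

For continuous $f$, the integrals $\int f(t,\cdot)\,d\rho^k_t$ converge uniformly in $t$. We may therefore pass to the limit and then take the supremum over $\phi$. This gives $\liminf J_{V_k}(\rho^k)\ge J_U(\rho)$, and so

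$$\liminf_k\ \inf_{\mathcal C}J_{V_k}\ge\inf_{\mathcal C}J_U. \tag{3.2}$$

*Upper bound on $\mathcal N$.* Let $\tau\in\mathcal N$, with control $w$ of least cost, and fix a cutoff $\chi$. Set

$$\vartheta=D^*(\tau D_\chi h),\qquad S_k(t)=\int_0^ts_k,\qquad \tau^k=\tau+S_k\vartheta .$$

Since $S_k(0)=S_k(1)=0$ and $|S_k|\le1/k$, the path $\tau^k$ is regular for large $k$. The difference $m(\tau^k)-m(\tau)=S_k\,m(\vartheta)$ is $O(1/k)$ uniformly and $O(1)$ in $C^1$. It is therefore $O(k^{\alpha-1})$ in $C^\alpha$, so $\tau^k\in\mathcal N$ for large $k$.

A control $w_k$ for $\tau^k$ is given by

$$w_k\tau^k=\tau\,(w+s_kD_\chi h)+(0,\ \delta S_k\partial_t\vartheta).$$

It satisfies $w_k-s_kDh=w-s_k\big((1-\chi)\nabla h,0\big)+o(1)$ in $L^2(dt\,dx)$. By (3.1),

$$\limsup_kJ_{V_k}(\tau^k)\le J_U(\tau)+\tfrac12\iint(1-\chi)^2|\nabla h|^2d\tau .$$

Letting $\chi\uparrow1$ and minimizing over $\tau$, we obtain $\limsup_k\inf_{\mathcal N}J_{V_k}\le\inf_{\mathcal N}J_U$. Together with (3.2), this proves the lemma. ∎

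*Proof of Proposition 3.5.* Let $(\mathcal L_l)$ be a chain as in Definition 3.2. Let $\mathcal V_l$ consist of the finite sums $\sum_ib_i(t)f_i(x)$ with $b_i$ smooth and $f_i\in\mathcal L_l$. The union of the $\mathcal V_l$ is dense in $C([0,1]\times\Omega)$, so some $\mathcal V_l$ meets $\mathcal T$.

We claim that if $\mathcal V_{l+1}$ meets $\mathcal T$, then so does $\mathcal V_l$. Suppose that

$$V+b(t)\,\Gamma(p_1,f)\in\mathcal T,$$

where $V\in\mathcal V_l$, the functions $f,p_1,\dots,p_r$ lie in $\mathcal L_l$, and $\sum_j\Gamma(p_j)\in\mathcal L_l$. For $\lambda>0$, define the following elements of $\mathcal V_l$:

$$h_1=\lambda p_1-\lambda^{-1}bf,\qquad h_j=\lambda p_j\quad(j\ge2),\qquad V'=V+\frac{\lambda^2}2\sum_j\Gamma(p_j).$$

Then

$$V'-\frac12\sum_j\Gamma(h_j)=V+b\,\Gamma(p_1,f)-\frac{b^2}{2\lambda^2}\Gamma(f).$$

Since $\mathcal T$ is open, this potential is trapping for large $\lambda$. Apply Lemma 3.7 successively to $h_1,\dots,h_r$. We obtain integers $k_1,\dots,k_r$ such that $V'+\sum_j\partial_t(s_{k_j}h_j)$ is trapping. This potential lies in $\mathcal V_l$, which proves the claim.

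By descending induction, some $V\in\mathcal V_0$ is trapping. Choose $\tau\in\mathcal N$ with $J_V(\tau)<\inf_{\mathcal C}J_V$. If $\rho\in\mathcal P(m(\tau))$, then $\iint V\,d\rho=\iint V\,d\tau$, and $\rho$ has mass at most $R$. If in addition $E(\rho)\le E(\tau)$, then $J_V(\rho)\le J_V(\tau)$. Hence $\rho\notin\mathcal C$, which means that $\rho\in\mathcal O$. ∎

*Proof of Theorem 3.4.* The curve $F$ is a uniform limit of smooth elements of $\mathcal D$. To see this, subtract the affine interpolant of its endpoint values, extend the result as an odd periodic function, and mollify. If $F\in C^{1-}$, these approximations converge in $C^{1-}$.

For $k\ge2$, apply Lemma 2.3 with $\mathcal U_t=\{\nu:\|\nu-\sigma_t\|_*<1/k\}$. We obtain regular paths $\sigma^k$ with $\operatorname{dist}(\sigma^k,\sigma)\le1/k$ and $m(\sigma^k)\to F$ in the required sense. Now apply Proposition 3.5 to $\sigma^k$, with $\mathcal O$ the ball of radius $1/k$ around it, $\alpha=1-1/k$ and $\varepsilon=1/k$. The moments $F_k$ of the resulting path have the stated properties. ∎

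### 3.3. Necessity of compensated elements

The constant function is always compensated, but it generates nothing new. We show that the conclusion of Theorem 3.4 requires a nonconstant compensated element.

**Theorem 3.8.** *Suppose that every element compensated in $\mathcal H$ is constant. Then, for every smooth $F\in\mathcal D$, there is a regular path in $\mathcal P(F)$ outside the closure of $\bigcup_{\tilde F\in\mathcal D}\operatorname{Opt}(\tilde F)$.*

*Proof.* By Lemma 2.3, regular paths are dense in $\mathcal P(F)$. It is therefore enough to find one path in $\mathcal P(F)$, regular or not, outside this closure.

*Step 1: a direction that increases $G$.* There is a smooth $\vartheta\ne0$ with $m(\vartheta)=0$ such that

$$A(\vartheta)=\Big(\int\Gamma(H_i,H_j)\,\vartheta\,dx\Big)_{i,j\ge2}$$

is positive definite. This is trivial for $d=1$. For $d\ge2$, suppose it fails. Then the subspace $\{A(\vartheta):m(\vartheta)=0\}$ misses the open cone of positive definite matrices, so it is orthogonal to a nonzero positive semidefinite matrix $Q$. The function $\sum_{i,j\ge2}Q_{ij}\Gamma(H_i,H_j)$ is then orthogonal to all smooth $\vartheta$ with $m(\vartheta)=0$, so it belongs to $\mathcal H$. Diagonalizing $Q$ produces a nonconstant compensated element, a contradiction.

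Since $\Gamma(1,H_j)=H_j/\delta^2$, we have $G(\vartheta)=\operatorname{diag}(0,A(\vartheta))$.

*Step 2: normalization of the mass.* We use the cone structure of the WFR geometry [LM19]. For a path of mass $M(t)>0$ with control $w$, the probability path $\hat\rho=\rho/M$ has the control $\hat w=w-(0,\delta\dot M/M)$, and this correspondence is reversible. By (2.3), any control of a probability path satisfies $\int\hat w''\,d\hat\rho_t=0$. Hence

$$\|w_t\|^2=M\|\hat w_t\|^2+\delta^2\dot M^2/M .$$

The mass is prescribed by the data. For an optimal path with its control of least cost, the pair $(\hat\rho,\hat w)$ therefore minimizes $\int M\|\hat w_t\|^2dt$ among probability paths with the same endpoints and moments.

*Step 3: the excluded path.* Let $\tau\in\mathcal P(F)$ be regular, and rescale $\vartheta$ so that $\hat\tau-\vartheta>0$. Choose a continuous $b:[0,1]\to[0,1]$ with

$$b(0)=b(1)=0,\qquad b\ge\tfrac12\ \text{ on }[\tfrac14,\tfrac34],\qquad b\notin H^1(\tfrac13,\tfrac23).$$

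Define $\sigma\in\mathcal P(F)$ by $\hat\sigma_t=\hat\tau_t-b(t)\vartheta$. Suppose that optimal paths $\rho^k$, with masses $M_k$, converge to $\sigma$.

On vectors $y$ with $y_1=0$, the form $y^TG^{-1}y$ is given by the inverse of the Schur complement of the entry $G_{11}$. For $\hat\sigma_t$, this Schur complement equals the one for $\hat\tau_t$ minus $b(t)A(\vartheta)$. Hence there is $\kappa\in(0,1)$ such that

$$(1+\kappa)\,y^TG(\hat\tau_t)^{-1}y\le(1-\kappa)\,y^TG(\hat\rho^k_t)^{-1}y$$

for all such $y$, all $t\in[\frac14,\frac34]$ and all large $k$. We apply this to $y=\frac d{dt}m(\hat\rho_t^k)$. By (2.4) and Lemma 2.4 for the normalized endpoints, there are paths $\gamma^k$ with the moments of $\hat\rho^k$ and controls $z^k$ such that

$$\|z^k_t\|^2\le(1-\kappa)\|\hat w^k_t\|^2+C\quad\text{on }[\tfrac14,\tfrac34]. \tag{3.3}$$

*Step 4: comparison.* We mix the two paths with trigonometric weights, as in [NBNC25, Theorem 3.6]. Let $\theta$ be smooth, supported in $[\frac14,\frac34]$, and equal to $\pi/2$ on $[\frac13,\frac23]$. The path

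$$\cos^2\theta\ \hat\rho^k+\sin^2\theta\ \gamma^k$$

has the endpoints and moments of $\hat\rho^k$. Differentiating the weights adds a spatially constant growth rate to each of the two controls. These rates are orthogonal to the controls, by Step 2. Since the WFR cost is subadditive, the mixture has a control whose squared norm is at most

$$\cos^2\theta\,\|\hat w^k_t\|^2+\sin^2\theta\,\|z^k_t\|^2+4\delta^2\dot\theta^2 .$$

Minimality and (3.3) now give $\kappa\int M_k\sin^2\theta\,\|\hat w_t^k\|^2dt\le C$, with $C$ independent of $k$. By (2.3), the functions $t\mapsto\int\vartheta\,d\hat\rho^k_t$ are bounded in $H^1(\frac13,\frac23)$. Their uniform limit $\int\vartheta\,d\hat\tau_t-b(t)\int\vartheta^2dx$ does not belong to that space, a contradiction. ∎

**Corollary 3.9.** *Let $\Omega\subset\mathbb R^n$, and let $\mathcal H$ be the space of polynomials of degree at most $\ell$. The conclusion of Theorem 3.4 holds if and only if $\ell\ge2$.*

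*Proof.* For $\ell\ge2$, use Example 3.3(a). For $\ell\le1$, the quadratic part of $\sum_j\Gamma(p_j)$ is $\delta^{-2}$ times the sum of the squares of the linear parts of the $p_j$. It vanishes only if all $p_j$ are constant, so Theorem 3.8 applies. ∎

## 4. Sampled Data and the Discrete Problem

### 4.1. Exact samples

Let $I_NF$ be the piecewise affine interpolant of $F$ at the times $j/N$. It belongs to $\mathcal D\cap H^1$ for every $F\in\mathcal D$. If $F\in H^1$, then $I_NF\to F$ in $H^1$, and Theorem 3.1 applies. With slightly less regularity, refining the samples can lead anywhere. Note that $\mathcal D\cap C^{1-}$ is a Baire space.

**Theorem 4.1.** *Suppose that $\mathcal H$ is saturating. A residual set of $F\in\mathcal D\cap C^{1-}$ has the following property: for every $\sigma\in\mathcal P(F)$ there are $N_k\to\infty$ with*

$$\sup_{\rho\in\operatorname{Opt}(I_{N_k}F)}\operatorname{dist}(\rho,\sigma)\longrightarrow0 .$$

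By Lemma 2.3, each such $F$ is the exact moment curve of a path whose densities are smooth in space and positive.

*Proof.* For $\mathcal O$ in a countable base of $\mathcal P$ and $l\in\mathbb N$, let $U_{\mathcal O,l}$ be the set of $F\in\mathcal D\cap C^{1-}$ such that $\operatorname{Opt}(I_NF)\subset\mathcal O$ for some $N\ge l$. By Theorem 3.1, this set is open and contains every smooth $F$ with $\operatorname{Opt}(F)\subset\mathcal O$. By Theorem 3.4, its closure contains every $F$ such that $\mathcal P(F)$ meets $\mathcal O$.

The boundary of an open set is nowhere dense, so the union of the boundaries of all $U_{\mathcal O,l}$ is meager. If $F$ lies outside this union and $\sigma\in\mathcal P(F)$, then $F\in U_{\mathcal O,l}$ for all $l$ and all basic $\mathcal O\ni\sigma$. Let $\mathcal O$ shrink to $\sigma$ and $l\to\infty$. ∎

### 4.2. Noisy samples

Let $F\in\mathcal D$ be smooth. Let $\xi_1,\xi_2,\dots$ be i.i.d. bounded centered random vectors in $\mathbb R^d$ with positive definite covariance $\Sigma$, and let $0<\varepsilon_N\to0$. Define $F^N$ to be piecewise affine, with the exact endpoint values and with

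$$F^N(j/N)=F(j/N)+\varepsilon_N\xi_j,\qquad 0<j<N .$$

Then $F^N\to F$ uniformly, and $F^N\in\mathcal D\cap H^1$ for large $N$. Set

$$\Psi(\nu)=\operatorname{tr}\big(\Sigma\,G(\nu)^{-1}\big),$$

with $\Psi(\nu)=+\infty$ if $G(\nu)$ is singular. This is a weighted A-optimality criterion from the design of experiments [Puk06]. It is convex, and continuous as a map into $(0,+\infty]$.

**Theorem 4.2.** *Let $\rho^N\in\operatorname{Opt}(F^N)$.*

1. *If $N\varepsilon_N\to0$, then $(\rho^N)$ is relatively compact in $\mathcal P$, and its limit points lie in $\operatorname{Opt}(F)$.*
2. *If $N\varepsilon_N\to\infty$, the following holds almost surely. Every weak limit point of $dt\otimes\rho^N_t$ has the form $dt\otimes\rho_t$, where, for a.e. $t$, the measure $\rho_t$ minimizes $\Psi$ among measures with moments $F(t)$.*
3. *For $\Omega\subset\mathbb R^n$ and $H=(1,x,|x|^2)$, every such minimizer is supported in the zero set of a polynomial of degree four. It is therefore singular, and it consists of at most three atoms if $n=1$.*

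*Proof.* Put $\lambda=N\varepsilon_N$. Since $\|F^N-I_NF\|_{H^1}=O(\lambda)$, part 1 follows from Theorem 3.1. Assume from now on that $\lambda\to\infty$.

*Averaging.* The matrices $Y_N=\lambda^{-2}\dot F^N(\dot F^N)^T$ are uniformly bounded. On the $j$-th interior time cell they equal $(\xi_{j+1}-\xi_j)(\xi_{j+1}-\xi_j)^T+O(1/\lambda)$. We claim that, almost surely,

$$\int_0^1\operatorname{tr}\big(A_N(Y_N-2\Sigma)\big)\,dt\longrightarrow0 \tag{4.1}$$

simultaneously for all uniformly bounded sequences of matrix functions $A_N\in W^{1,1}$ with $\int|\dot A_N|=o(N)$.

Group the interior cells into blocks of $\ell$ consecutive cells, and freeze $A_N$ on each block. This causes an error $O(\ell/N)\int|\dot A_N|=o(1)$, and the leftover cells contribute $O(\ell/N)$. Up to $o(1)$, what remains is bounded by a constant times the average over blocks of

$$\Big|\ell^{-1}\sum_{j\in\text{block}}\big((\xi_{j+1}-\xi_j)(\xi_{j+1}-\xi_j)^T-2\Sigma\big)\Big| .$$

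By the strong law of large numbers, applied separately to even and odd blocks, this average converges almost surely to its expectation. The expectation is $O(\ell^{-1/2})$, because the summands are bounded, centered and 1-dependent. Letting $\ell\to\infty$ proves (4.1).

*Upper bound.* Let $\psi(t)=\inf\{\Psi(\nu):m(\nu)=F(t)\}$. As a function of the moments, this infimum is finite and convex on $\operatorname{int}K$, so $\psi$ is continuous.

Take a continuous $b>\psi$ with $b(0)>\Psi(\rho_0)$ and $b(1)>\Psi(\rho_1)$. Lemma 2.3 with $\mathcal U_t=\{\Psi<b(t)\}$ gives a regular $\tau\in\mathcal P(F)$ with $\Psi(\tau_t)<b(t)$. Lemma 2.4 and (4.1) then give $\limsup\lambda^{-2}W(F^N)\le\int b\,dt$. Since $\int b\,dt$ can be made arbitrarily close to $\int\psi\,dt$,

$$\limsup_N\lambda^{-2}W(F^N)\le\int_0^1\psi\,dt. \tag{4.2}$$

*Lower bound.* Fix $\beta>0$, and let $A_N=(G(\rho^N_t)+\beta I)^{-1}$. By (2.3) and (4.2),

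$$\int|\dot A_N|\le C_\beta\sqrt{W(F^N)}=O(\lambda)=o(N).$$

Thus (2.4) and (4.1) yield

$$\lambda^{-2}W(F^N)\ge\int_0^1\operatorname{tr}\big(\Sigma\,(G(\rho_t^N)+\beta I)^{-1}\big)dt-o(1).$$

The masses are uniformly bounded, so a weak limit point disintegrates as $dt\otimes\rho_t$, with $m(\rho_t)=F(t)$ a.e. Along the corresponding subsequence, $G(\rho_t^N)$ converges weakly in $L^2(0,1)$ to $G(\rho_t)$. The integrand is convex in $G$, so we may pass to the lower limit. Letting $\beta\downarrow0$ and using (4.2), we obtain $\int\Psi(\rho_t)\,dt\le\int\psi\,dt$. Since $\Psi(\rho_t)\ge\psi(t)$, equality holds a.e. This proves part 2.

*Support.* We follow the usual equivalence argument of optimal design. Let $\nu$ be a minimizer, and put

$$Q=G(\nu)^{-1}\Sigma\,G(\nu)^{-1},\qquad P=\sum_{i,j}Q_{ij}\Gamma(H_i,H_j).$$

Differentiating $\Psi$ along segments shows that $\nu$ maximizes $\int P\,d\nu$ among measures with the same moments. This maximum is a finite, concave, positively homogeneous function on $K$, so it has a supergradient at the interior point $m(\nu)$. Hence there is $h\in\mathcal H$ with $h-P\ge0$ on $\Omega$ and $h-P=0$ on the support of $\nu$.

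The leading part of $h-P$ is $-\delta^{-2}Q_{dd}|x|^4$, which is nonzero because $Q$ is positive definite. For $n=1$, every interior zero is at least double, so there are at most three zeros in $\Omega$. ∎

### 4.3. The staggered discretization

Let $\Omega$ be an interval. We recall the scheme of [NBNC25, Section 4.1], on a grid with steps $h_0,h_1$. The variables $\bar\rho$ and $\bar\omega$ live on the time faces and the space faces of the cells, and $\zeta$ lives at the centers. They satisfy the finite difference continuity equation, with the sampled endpoint densities and zero boundary flux. The cost and the constraints are evaluated on the centered variables $(\rho,\omega,\zeta)$, where $\rho$ and $\omega$ are averages over opposite faces.

**Proposition 4.3.** *Let $\sigma,\mathcal O,\tau$ be as in Proposition 3.5. On each grid there are discrete data, converging uniformly to $m(\tau)$ as $h_0,h_1\to0$, for which the discrete problem has a minimizer. Every weak space-time limit point of the centered densities of these minimizers is a path in $\mathcal O$.*

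*Proof.* Let $\phi$ be given by Lemma 3.6 for $\tau$. Sample $\bar\rho=\tau$ and $\bar\omega=\tau\,\partial_x\phi$ on the faces, and define $\zeta$ by the discrete continuity equation. Then $\zeta-\delta^{-2}\tau\phi\to0$ uniformly, so the discrete cost tends to $E(\tau)$. Take the moments of this discrete path as the data. The discrete problem is then feasible, so it has a minimizer by [NBNC25, Theorem 4.1]. The minimal cost $J$ is at most $E(\tau)+o(1)$.

For a smooth $\varphi$ and a cell, let $[\varphi]$ be the average of $\varphi$ over the four corners. Let $[\partial_t\varphi]$ and $[\partial_x\varphi]$ be the averages of the two difference quotients along the corresponding edges. The product rule for differences and midpoint averages gives, for any discrete admissible path,

$$\sum_{\text{cells}}\big([\partial_t\varphi]\rho+[\partial_x\varphi]\omega+[\varphi]\zeta\big)h_0h_1=B(\varphi)+o(1).$$

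For a minimizer, $\rho\ge0$ because the cost is finite, and Young's inequality yields

$$J\ge B(\varphi)-\sum_{\text{cells}}\Big([\partial_t\varphi]+\tfrac12[\partial_x\varphi]^2+\tfrac1{2\delta^2}[\varphi]^2\Big)\rho\,h_0h_1-o(1).$$

For any weak limit point of the densities, the supremum in (2.2) is therefore at most $E(\tau)$. The limit is thus a path in $\mathcal P(m(\tau))$ of energy at most $E(\tau)$, and it lies in $\mathcal O$ by Proposition 3.5. ∎

**Remark 4.4.** The inequality constraints introduced in [NBNC25] restore convergence when the error level is known. Suppose that $F\in\mathcal D\cap H^1$ and $\|F_k-F\|_\infty\le\eta_k\to0$. Replace (1.1) by

$$|m_i(\rho_t)-F_{k,i}(t)|\le\eta_k,\qquad i=1,\dots,d.$$

Every element of $\operatorname{Opt}(F)$ remains admissible, so the minimal energies are at most $W(F)$. By compactness, the minimizers accumulate only at $\operatorname{Opt}(F)$. This is the classical residual method [GHS11].

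## 5. Conclusions, Future Work and Limitations

For smooth positive endpoints and interior data, the existence theorem for moment constrained WFR transport can be improved to stability in $H^1$. For the constraints (1.2), it cannot be improved to stability in any $H^s$ or $C^s$ with $s<1$. In those norms, arbitrarily small changes of the data bring the optimal paths close to every compatible path.

Our results are asymptotic, so they do not measure the error on the particular grids used in [NBNC25]. Theorem 3.4 gives no bound on the frequencies needed to reach a given accuracy, and the optimal energies must diverge whenever $E(\sigma)=+\infty$. For general $\mathcal H$ there is a gap between the sufficient condition of Theorem 3.4 and the necessary condition of Theorem 3.8. In particular, Example 3.3(b) with $\delta=1$ is covered by neither. We have also not treated singular endpoints or the critical noise regime $N\varepsilon_N\to c\in(0,\infty)$.
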